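# HILBERT'S 17TH PROBLEM FOR SUMS OF EVEN POWERS OF TENSOR POLYNOMIALS IS UNDECIDABLE FROM ORDER FOUR ON

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric tensor polynomial $K(x)$ of even order $t$ is a sum of powers if $K(x)=\sum_j h_j(x)^{\otimes t}$ for real polynomial vectors $h_j$. Such representations certify lower bounds in bi-form optimization, and Hu asked when one exists after a denominator is allowed. For $t=2$, the answer is positive semidefiniteness. We prove that for every even $t\ge4$, no algorithm decides the question. This holds for tensors of a fixed, sufficiently large dimension whose entries are integer forms of any fixed even degree $s\ge2$ in any fixed number $m\ge2$ of variables. It holds even for tensors known to be sums of powers of real analytic vectors away from the origin. We also show that it is undecidable whether a scalar form becomes a sum of $t$-th powers of forms after multiplication by some power of $x_1^2+\dots+x_m^2$. This is so for forms of a fixed large degree in five variables, and for forms of degree $t+2$ in a fixed large number of variables. In degree at most $t$, the scalar problem is decidable.

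**Keywords.** Bi-form optimization; Sums of powers; Hilbert's 17th problem; Uniform denominators; Undecidability.

**2020 Mathematics Subject Classification.** 03D35, 11E76, 14P05, 15A69, 90C23.

## 1. Introduction

Lower bounds in polynomial optimization are usually certified by algebraic identities. Consider the bi-form optimization problem

$$\begin{array}{ll}\min & Bx^s\cdot y^t\\ \text{s.t.} & \|x\|_s=1,\quad \|y\|_t=1,\end{array}\tag{1.1}$$

where the objective is a form of even degree $s$ in $x\in\mathbb R^m$ and of even degree $t$ in $y\in\mathbb R^n$. A number $\lambda$ is a lower bound for (1.1) exactly when

$$K(x)y^t:=Bx^s\cdot y^t-\lambda\|x\|_s^s\|y\|_t^t$$

is nonnegative. Here $K(x)$ is a symmetric tensor of order $t$ with polynomial entries. Hu [12] proposed to certify nonnegativity by a *sum of powers* (s.o.p) identity

$$h(x)\,K(x)y^t=\sum_j\langle h_j(x),y\rangle^t,\qquad h_j\in\mathbb R[x]^n.\tag{1.2}$$

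We call a nonzero nonnegative polynomial $h$ for which such an identity exists a *multiplier* of $K$.

Let $\mathscr P^*$ be the dual of the cone of positive semidefinite tensors, and let $\|\cdot\|$ be the Euclidean norm. A multiplier can exist only if $K(x)\in\mathscr P^*$ for all $x$. By [12, Theorem 3.9], some $\|x\|^{2N}$ is a multiplier if $K(x)\in\operatorname{int}\mathscr P^*$ for all $x\ne0$. That theorem is a partial answer to the question, raised just before it, of when $K$ or $h^2K$ is a sum of powers. The question with a multiplier is the tensor version of Hilbert's 17th problem.

Two special cases have classical answers. For $t=2$, a multiplier exists if and only if $K(x)$ is positive semidefinite everywhere. This is due to Artin [1] for $n=1$ and to Gondard and Ribenboim [11] in general. For $n=1$ and any even $t$, Becker [2] characterized sums of $t$-th powers of rational functions by positivity and orders of vanishing. Reznick [16] showed that a power of $\|x\|^2$ suffices as multiplier for a positive definite form. Prestel [14] showed that the degrees needed for fourth powers cannot be bounded in terms of the degree of the input alone. Unavoidable zeros of denominators, called bad points, are studied in [3] for squares and in [5] for higher powers.

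We show that the general question has no effective answer. In the following statements $t\ge4$ is even. Inputs have integer coefficients, while representations may have arbitrary real coefficients and any number of terms.

- For every $m\ge2$, every even $s\ge2$ and every sufficiently large fixed $n$, the existence of a multiplier is undecidable. The same holds for multipliers of the form $\|x\|^{2N}$ and, when $s\ge4$, for square multipliers. Existence of a multiplier is decidable in the remaining even cases $t=2$, $m=1$ and $s=0$ (Theorems 3.6 and 3.7).
- For $m\ge3$, even $s\ge t+2$ and large $n$, the existence of a multiplier stays undecidable if $K(x)\in\operatorname{int}\mathscr P^*$ outside a single line through the origin (Theorem 3.9).
- For scalar forms $f$ of a fixed large degree in five variables, it is undecidable whether some $\|x\|^{2N}f$ is a sum of $t$-th powers. For polynomials in four variables, it is undecidable whether the origin is a bad point of order $t$ (Corollary 4.3).
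- If the number of variables is unrestricted, the problem about $\|x\|^{2N}f$ is decidable for forms of even degree $d$ exactly when $d\le t$ (Theorem 4.4).

These results differ in kind from the undecidability of Hilbert's 17th problem for symmetric functions [8]. There the number of variables is unbounded and nonnegativity itself is undecidable, whereas all our instances are nonnegative and lie in one finite-dimensional space. They also differ from Shitov's results on tensor rank [17], where the number of terms is prescribed.

The proof starts from Denef's method [9] of obtaining integers from an elliptic curve over a real function field. We need a version in which all unknowns are bounded in advance. We then convert quadratic equations into a pencil of tensors. The closest precedent for this step is the work of Onnis and Infusino [13] on the truncated moment problem on $\mathbb Z^d$. As they do, we confine the terms of a decomposition by an exposed face, and we absorb an unknown solution by adjusting weights on a fixed grid. In our problem no integrality is imposed, and a parity construction keeps the order equal to $t$, which may be four.

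Section 2 collects the facts that we use. Section 3 treats tensor polynomials, and Section 4 treats scalar forms. Section 5 lists the cases that our results leave open.

## 2. Preliminaries

### 2.1. Tensors and multipliers.

We identify a symmetric tensor $T$ of even order $t$ and dimension $n$ with the form $T(y)=Ty^t$. For another form $P$ of degree $t$, put $[P,T]:=\frac1{t!}P(\partial_y)T$. Then

$$[P,\langle \ell,y\rangle^t]=P(\ell)\tag{2.1}$$

for every vector $\ell$. The closed cone $\mathscr P^*$ consists of the sums of $t$-th powers of real linear forms, and $\|y\|^t$ lies in its interior [15].

**Definition 2.1.** A *tensor polynomial of format* $(m,s,n,t)$ is a real bi-form $K(x)y^t$ of degree $s$ in $x\in\mathbb R^m$ and degree $t$ in $y\in\mathbb R^n$. It is *s.o.p* if (1.2) holds with $h=1$. A *multiplier* of $K$ is a nonzero nonnegative $h\in\mathbb R[x]$ for which an identity (1.2) holds. Scalar forms are included as the case $n=1$.

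**Lemma 2.2.** *Let $f_j$ be finitely many polynomials over an ordered field, not all zero. Let $\delta$ be the least degree of a monomial occurring in them, and let $\bar f_j$ be their components of degree $\delta$. Then the lowest homogeneous component of $\sum_jf_j^t$ is $\sum_j\bar f_j^{\,t}$. The same holds for highest components.*

*Proof.* Since $t$ is even, $\sum_j\bar f_j^{\,t}$ is positive at any point where some $\bar f_j$ is nonzero. So this component does not cancel. □

The lemma also applies to the degree in a subset of the variables, since the other variables can be put into the field of coefficients.

**Lemma 2.3.** *Given $K$ with integer coefficients and an integer $j$, one can decide whether $K$ has a multiplier of degree at most $j$. The same is true for square multipliers and for multipliers $\|x\|^{2N}$.*

*Proof.* By Lemma 2.2, the vectors in (1.2) have degree at most $(j+s)/t$. Carathéodory's theorem then bounds the number of terms needed. The question is therefore a first order sentence over $\mathbb R$, and Tarski's decision procedure [4] applies. □

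In particular, each of the three existence problems is recursively enumerable (r.e.). We call an r.e. problem *r.e.-complete* if every r.e. subset of $\mathbb N$ reduces to it by a computable map. Such a problem is equivalent to the halting problem.

### 2.2. Polynomial functions on the sphere.

Let $\mathscr A_m$ be the ring of functions $g/\|x\|^{2j}$ on $\mathbb R^m\setminus\{0\}$, where $j\ge0$ and $g$ is a real form of degree $2j$. Let $\Sigma_m$ be the set of sums of $t$-th powers of elements of $\mathscr A_m$. It is closed under sums and products. We use two known results.

- *Hilbert's identity* [15]: $\|x\|^{2j}$ is a sum of $2j$-th powers of real linear forms.
- *Reznick's theorem* [16]: if $g$ is a positive definite form of degree $2j$, then for all large $N$ the form $\|x\|^{2N}g$ is a sum of $(2N+2j)$-th powers of real linear forms.

**Lemma 2.4.**

(i) *$\Sigma_m$ contains $g^t/\|x\|^{t\deg g}$ for every form $g$. It also contains every element of $\mathscr A_m$ that is positive everywhere.*

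(ii) *Let $T(y)=\sum_j\lambda_j\langle\ell_j,y\rangle^t$ with $\lambda_j\in\Sigma_m$ and $\ell_j\in\mathscr A_m^n$. For every large multiple $J$ of $t$, the tensor polynomial $\|x\|^{2J}T$ is s.o.p with homogeneous vectors.*

*Proof.* (i) The first claim is clear if $\deg g$ is even. If it is odd, multiply the numerator and the denominator by $\|x\|^t$ and apply Hilbert's identity in the numerator. For the second claim, apply Reznick's theorem with $t\mid 2N+2j$ and use the first claim.

(ii) Expanding the $\lambda_j$ as sums of $t$-th powers, we may assume $\lambda_j=1$. For large $J$, each $\|x\|^{2J/t}\ell_j$ is a vector of forms. □

For $m\ge2$ define

$$v(x):=\frac{(x_1^2-x_2^2-\dots-x_m^2,\ 2x_1x_2,\ \dots,\ 2x_1x_m)}{\|x\|^2}\in\mathscr A_m^m.$$

This map takes $\mathbb R^m\setminus\{0\}$ onto the unit sphere. Let $\mathbb F:=\mathbb R(\rho)$, ordered by the sign for large $\rho$, and put

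$$c_1:=\frac{1-\rho^2}{1+\rho^2},\qquad c_2:=\frac{2\rho}{1+\rho^2}.$$

Then $c_1^2+c_2^2=1$ and $\rho=c_2/(1+c_1)$, and $c_1$ has a simple zero at $\rho=1$. For $\lambda>0$ and a unit vector $\theta\in\mathbb R^{m-1}$, we have

$$v(\lambda,\lambda\rho\theta)=(c_1,c_2\theta).\tag{2.2}$$

## 3. Multipliers of Tensor Polynomials

Unless stated otherwise, $m\ge2$ and $t\ge4$ is even.

### 3.1. A bounded Diophantine system.

Consider the equation

$$(1-\tau^2)Y^2=W(1-\tau^2W^2).\tag{3.1}$$

The next lemma adapts Denef's construction [9]. The curve is chosen so that the quadratic extension $\mathbb F$ of $\mathbb R(c_1)$ produces no new values.

**Lemma 3.1.**

(i) *For every $\nu\in\mathbb Z$, equation (3.1) has a solution $W,Y\in\mathbb R(\tau)$ that is regular at $\tau=0$ and has $Y(0)=\nu$.*

(ii) *If $W,Y\in\mathbb F$ are regular at $\rho=1$ and satisfy (3.1) with $\tau=c_1$, then $Y|_{\rho=1}\in\mathbb Z$.*

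*Proof.* We use standard facts from [18, Chapters III and VI]. Let $E$ be the elliptic curve $\sigma^2=\tau-\tau^3$, with $O=(0,0)$ as origin. At $O$, the function $\sigma$ is a local coordinate and $\tau$ has a double zero. Inversion is the map $(\tau,\sigma)\mapsto(\tau,-\sigma)$.

(i) Multiplication by $\nu$ is defined over $\mathbb R$, fixes $O$ and commutes with inversion. Hence it has the form $(\tau W(\tau),\sigma Y(\tau))$ with $W,Y$ regular at $0$. The equation of $E$ gives (3.1). The differential at $O$ is $\nu$, so $Y(0)=\nu$.

(ii) Adjoin $\omega$ with $\omega^2=c_1$ to $\mathbb F$. This gives the function field of the genus one curve $E'$ with equation $c_2^2=1-\omega^4$. Take as its origin the point $O'$ where $(\omega,c_2)=(0,1)$. At this point $\rho=1$. The formulas

$$\pi=(c_1,\ \omega c_2),\qquad \varphi=(c_1W,\ \omega c_2Y)$$

define morphisms $E'\to E$. Both send $O'$ to $O$, so both are homomorphisms. Since $c_1$ has degree four on $E'$ and $\tau$ has degree two on $E$, the degree of $\pi$ is two.

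Put $\nu=Y|_{\rho=1}\in\mathbb R$. The differential of $\varphi$ at $O'$ is $\nu$ times that of $\pi$. If $\hat\pi$ is the dual isogeny, then $\varphi\circ\hat\pi$ is an endomorphism of $E$ with differential $2\nu$. A real number that maps a lattice in $\mathbb C$ into itself is an integer, so $2\nu\in\mathbb Z$. Comparing degrees gives $(2\nu)^2=2\deg\varphi$. Thus $2\nu$ is even. □

By a *quadratic system* we mean a tuple $q=(q_1,\dots,q_p)$ of quadratic forms in $z=(z_0,\dots,z_k)$, where $k\ge m$ and

$$q_1=z_1^2+\dots+z_m^2-z_0^2.$$

A *solution* is a vector $u=(u_1,\dots,u_k)$ with $q(1,u)=0$.

**Proposition 3.2.** *Let $S\subseteq\mathbb N$ be r.e. There are an integer $M$ and a quadratic system with coefficients in $\mathbb Z[a]$ such that the following hold for every $a\in\mathbb N$.*

(i) *There is a real analytic solution $u:\mathbb R^m\setminus\{0\}\to[-M,M]^k$ with $(u_1,\dots,u_m)=v$.*

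(ii) *If $a\in S$, such a solution exists in $\mathscr A_m^k$.*

(iii) *If there is a solution in $\mathbb F^k$ with $u_1=c_1$, then $a\in S$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is an integer polynomial $D(a,\nu_1,\dots,\nu_r)$ such that $a\in S$ exactly when $D(a,\cdot)$ has a zero in $\mathbb Z^r$. After multiplying $D$ by $2\nu_1-1$, we may assume

$$D(a,\tfrac12,0,\dots,0)=0.\tag{3.2}$$

Let $\delta\ge1$ be the degree of $D$ in $\nu$.

Take unknowns $u_1,\dots,u_m,b,e,Z$, unknowns $W_i,Y_i$ for $i\le r$, and unknowns $U_{ij}$ for $i\le3$, $j\le m$. Write $\tau=u_1$ and

$$G_1=1-b^2-Z^2-\sum_i(W_i^2+Y_i^2),\qquad G_2=e^4-(b^4+\tau^2),\qquad G_3=2(b^4+\tau^2)-e^4.$$

Consider the polynomial equations

$$\begin{aligned}
u_1^2+\dots+u_m^2&=1,\\
(1-\tau^2)\,bY_i^2&=W_i(b^2-\tau^2W_i^2), && i=1,\dots,r,\\
b^\delta D(a,Y/b)&=\tau b^{\delta-1}Z,\\
G_i&=U_{i1}^2+\dots+U_{im}^2, && i=1,2,3.
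\end{aligned}\tag{3.3}$$

At a real solution we have $|\tau|\le1$ and $G_i\ge0$. Hence $|b|\le1$, $e^4\le4$ and $G_2+G_3\le2$. It follows that all coordinates lie in $[-2,2]$. We first prove (i)–(iii) for (3.3).

(i) The functions

$$W_1^*=\tfrac14(1-\tau^2),\qquad Y_1^*=\tfrac12\sqrt{1-\tau^2(W_1^*)^2}$$

are analytic on $[-1,1]$ and satisfy (3.1). Put $W_i^*=Y_i^*=0$ for $i>1$. By (3.2), the function $Z^*=D(a,Y^*)/\tau$ is analytic as well. Set $(W,Y,Z)=b\,(W^*,Y^*,Z^*)$, where the constant $b>0$ is so small that $G_1>0$ on $[-1,1]$. Finally put $e=(\frac32(b^4+\tau^2))^{1/4}$, $U_{i1}=\sqrt{G_i}$ and $U_{ij}=0$ for $j>1$. Substituting $u_j=v_j(x)$ gives the solution.

(ii) Let $\nu\in\mathbb Z^r$ be a zero of $D(a,\cdot)$. Lemma 3.1(i) gives rational solutions $W_i^*,Y_i^*$ of (3.1) with $Y_i^*(0)=\nu_i$. These functions and $Z^*=D(a,Y^*)/\tau$ are regular at $0$. Let $b\in\mathbb R[\tau]$ be a common denominator with $b(0)\ne0$, and set $(W,Y,Z)=b\,(W^*,Y^*,Z^*)$. Scale $b$ so that $G_1>0$ on $[-1,1]$.

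The polynomial $b^4+\tau^2$ is positive on $[-1,1]$. By the Weierstrass theorem, there is $e\in\mathbb R[\tau]$ with $G_2,G_3>0$ on this interval. The Fejér–Riesz theorem [19, Section 1.2] writes $G_i(\cos\vartheta)$ as the squared modulus of a real polynomial on the unit circle. Taking real and imaginary parts gives

$$G_i=A_i^2+(1-\tau^2)B_i^2,\qquad A_i,B_i\in\mathbb R[\tau].$$

Substitute $u_j=v_j(x)$, and put $U_{i1}=A_i(v_1)$ and $U_{ij}=v_jB_i(v_1)$ for $j>1$. This is a solution in $\mathscr A_m$.

(iii) A solution in $\mathbb F$ gives a real solution for all but finitely many real $\rho$. Its coordinates are therefore bounded, and so they are regular at $\rho=1$. Suppose that $b$ vanishes there. Then $b^4+c_1^2$ vanishes to order exactly two. So does $e^4$, because $G_2,G_3\ge0$, and this is impossible. Hence $b|_{\rho=1}\ne0$. By Lemma 3.1(ii), the vector $\nu=(Y/b)|_{\rho=1}$ is integral. The third equation of (3.3) gives $D(a,\nu)=0$.

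It remains to make the system quadratic. Let $\delta'$ be the largest degree in (3.3). Introduce an unknown $u_\mu$ for each nonconstant monomial $\mu$ of degree at most $\delta'$, listing $u_1,\dots,u_m$ first. Impose $u_{\mu\mu'}=u_\mu u_{\mu'}$ whenever $\deg\mu\mu'\le\delta'$. Keep the first equation of (3.3), and rewrite the others as linear equations in the $u_\mu$. Homogenize all equations to degree two. The solutions of the two systems correspond bijectively over every commutative $\mathbb R$-algebra, and we can take $M=2^{\delta'}$. □

### 3.2. From quadratic equations to a pencil of tensors.

Fix a quadratic system $q$ with integer coefficients and a number $M$. We must build a tensor without knowing a solution, in such a way that any one solution yields a decomposition. We use the familiar fact that the sign vectors with product $1$ and those with product $-1$ have the same low order moments.

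Put $n=(m+1)+(t-1)+(k+1)+(t-1)p$. Write vectors of length $n$ as

$$\ell=(\alpha_0,\dots,\alpha_m;\ \xi_1,\dots,\xi_{t-1};\ z_0,\dots,z_k;\ w_1,\dots,w_{t-1}),$$

where each $w_j$ has $p$ entries. The corresponding coordinates of $y$ are $y_{\alpha_i}$, $y_{\xi_j}$, and so on. With the convention $w_0:=w_{t-1}$, let $\mathscr Q$ be the set of quadratic forms in $\ell$ given by the entries of

$$\xi_j^2-\alpha_0^2,\qquad \alpha_0\alpha_i-z_0z_i,\qquad \alpha_0w_j-\xi_jw_{j-1},\qquad \alpha_0w_{t-1}-q(z),\tag{3.4}$$

for $1\le j\le t-1$ and $0\le i\le m$.

For $\xi\in\{\pm1\}^{t-1}$, put $\chi(\xi)=\xi_1\cdots\xi_{t-1}$. For $\eta\in\{\pm1\}$ and any vector $u$ of length $k$, define

$$\ell_{\xi,\eta}(u):=\Big(1,u_1,\dots,u_m;\ \ \xi;\ \ \eta\,(1,u);\ \ \big(\xi_1\cdots\xi_j\,q(1,u)\big)_{j=1}^{t-1}\Big).$$

If $\chi(\xi)=1$, this vector is a zero of $\mathscr Q$ for every $u$. If $\chi(\xi)=-1$, it is a zero only when $u$ is a solution. Set

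$$\Phi_\pm(u;y):=\sum_{\chi(\xi)=\pm1}\ \sum_{\eta=\pm1}\langle\ell_{\xi,\eta}(u),y\rangle^t.$$

These polynomials have degree at most $2t$ in $u$. Let $L_g$ be the Lagrange interpolation polynomials of the grid $\Gamma=\{0,\dots,2t\}^k$. Then

$$\Phi_+(u;y)=\sum_{g\in\Gamma}L_g(u)\,\Phi_+(g;y).\tag{3.5}$$

Choose any integer $C$ such that $C\ge2+|L_g(u)|$ for all $g\in\Gamma$ and $u\in[-M,M]^k$. This condition does not involve the coefficients of $q$. Define

$$\Phi_0(y):=\sum_{g\in\Gamma}\Phi_+(g;y),\qquad \Delta_i(y):=2^t\,t!\;y_{\alpha_i}y_{\xi_1}\cdots y_{\xi_{t-1}},$$

and the pencil

$$T_\gamma:=C\Phi_0-\Delta_0-\sum_{i=1}^m\gamma_i\Delta_i.\tag{3.6}$$

**Theorem 3.3.**

(i) *If $u$ is a solution over a commutative $\mathbb R$-algebra and $\gamma=(u_1,\dots,u_m)$, then*

$$T_\gamma-\Phi_0=\Phi_-(u;y)+\sum_{g\in\Gamma}\big(C-1-L_g(u)\big)\Phi_+(g;y).\tag{3.7}$$

*The weights $C-1-L_g$ are at least $1$ on $[-M,M]^k$.*

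(ii) *Let $F$ be an ordered field, and let $\gamma\in F^m$ satisfy $\sum_i\gamma_i^2=1$. Suppose that $T_\gamma$ is a combination, with positive weights in $F$, of $t$-th powers of linear forms over $F$. Then there is a solution $u\in F^k$ with $(u_1,\dots,u_m)=\gamma$.*

*Proof.* (i) Since $q(1,u)=0$, we have

$$\langle\ell_{\xi,\eta}(u),y\rangle=A+\sum_j\xi_jy_{\xi_j}+\eta A',\qquad A=y_{\alpha_0}+\sum_{i=1}^m\gamma_iy_{\alpha_i},$$

where $A'$ does not depend on the signs. Expand the $t$-th power, multiply by $\chi(\xi)$, and sum over all $2^t$ choices of signs. A term survives only if every $\xi_j$ has an odd exponent and $\eta$ has an even one. In total degree $t$, the only such term is $t!\,A\prod_j\xi_jy_{\xi_j}$. Therefore

$$\Phi_+(u;y)-\Phi_-(u;y)=\Delta_0+\sum_i\gamma_i\Delta_i.$$

Together with (3.5), this gives (3.7).

(ii) Write $T_\gamma=\sum_\ell\lambda_\ell\langle\ell,y\rangle^t$ with $\lambda_\ell>0$. By rescaling, we may assume that each $\ell$ has $\alpha_0\in\{0,1\}$. Let $P$ be one of the nonnegative forms

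$$Q^2\alpha_0^{t-4}\quad(Q\in\mathscr Q),\qquad (\xi_1^2-\alpha_0^2)^2\xi_1^{t-4}.$$

It vanishes at all vectors occurring in $\Phi_0$, so $[P,\Phi_0]=0$ by (2.1). It involves at most one of the variables $\xi_j$, so $[P,\Delta_i]=0$. Hence $\sum_\ell\lambda_\ell P(\ell)=0$, and every $P(\ell)$ is zero. Thus each $\ell$ with $\alpha_0=1$ is a zero of $\mathscr Q$, and each $\ell$ with $\alpha_0=0$ has $\xi_1=0$.

A vector with $\alpha_0=1$ has $\xi_j=\pm1$ and $z_0=\pm1$. Call it *odd* if $\chi(\xi)=-1$. For an odd vector, the third group of equations in (3.4) gives $w_{t-1}=-w_{t-1}$. The fourth group then gives $q(z)=0$. So $u=z_0(z_1,\dots,z_k)$ is a solution, and its first $m$ entries form the vector $\alpha'=(\alpha_1,\dots,\alpha_m)$. In particular, $\|\alpha'\|^2=1$.

Now consider $P_i=\alpha_i(\alpha_0^{t-1}-\xi_1\cdots\xi_{t-1})$ for $0\le i\le m$. This form equals $2\alpha_i$ at the odd vectors and vanishes at the other vectors of the decomposition. Moreover, $[P_i,\Phi_0]=0$, and $[P_i,\Delta_j]$ equals $-2^t$ for $i=j$ and $0$ otherwise. It follows that

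$$\sum_{\ell\text{ odd}}\lambda_\ell=2^{t-1},\qquad \sum_{\ell\text{ odd}}\lambda_\ell\,\alpha'=2^{t-1}\gamma.$$

So an odd vector occurs. Furthermore,

$$\sum_{\ell\text{ odd}}\lambda_\ell\|\alpha'-\gamma\|^2=\sum_{\ell\text{ odd}}\lambda_\ell\big(2-2\langle\alpha',\gamma\rangle\big)=0.$$

Hence $\alpha'=\gamma$ for every odd vector, and any such vector gives the required solution. □

**Remark 3.4.** Suppose that all real solutions lie in $[-M,M]^k$. Then $\|x\|^2T_{v(x)}$ has a multiplier if and only if there is a solution in $\mathbb R(x)^k$ whose first $m$ entries are $v$. One direction is part (ii). The other follows from (3.7) and Becker's theorem [2] that a real rational function lying between two positive constants is a sum of $t$-th powers of rational functions. We will not need this equivalence.

### 3.3. The main theorem.

Fix an r.e. set $S$, and apply Section 3.2 to the system of Proposition 3.2. Denote the resulting pencil by $T_{a,\gamma}$. The form $\Phi_0$ also depends on $a$.

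**Lemma 3.5.**

(i) *If $a\in S$, then $\|x\|^{2J}(T_{a,v(x)}-\Phi_0)$ and $\|x\|^{2J}T_{a,v(x)}$ are s.o.p for every large multiple $J$ of $t$.*

(ii) *Let $\theta\in\mathbb R^{m-1}$ be a unit vector, and let $\mu\in\mathbb F$ be positive. If $\mu T_{a,(c_1,c_2\theta)}$ is a sum of $t$-th powers of linear forms over $\mathbb F$, then $a\in S$.*

*Proof.* For (i), insert the solution of Proposition 3.2(ii) into (3.7). The weights are positive elements of $\mathscr A_m$, so Lemma 2.4 applies. Part (ii) follows from Theorem 3.3(ii) and Proposition 3.2(iii). □

**Theorem 3.6.** *Let $m\ge2$, let $s\ge2$ and $t\ge4$ be even, and let $S\subseteq\mathbb N$ be r.e. For every sufficiently large $n$, there is a tensor polynomial $K_a$ of format $(m,s,n,t)$ with coefficients in $\mathbb Z[a]$ such that the following hold for all $a\in\mathbb N$.*

(i) *On $\mathbb R^m\setminus\{0\}$, $K_a$ is a finite sum of $t$-th powers of real analytic vectors. In particular, $K_a(x)\in\mathscr P^*$ for all $x$.*

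(ii) *If $a\in S$, then $\|x\|^{2J-s}$ is a multiplier of $K_a$ for every large multiple $J$ of $t$.*

(iii) *If $a\notin S$, then $K_a$ has no multiplier.*

*Proof.* Choose $C$ independently of $a$, and put

$$K_a(x)y^t:=\|x\|^s\,T_{a,v(x)}(y).\tag{3.8}$$

Since $s\ge2$, this is a bi-form with coefficients in $\mathbb Z[a]$. Larger dimensions are obtained by adding unused coordinates to $y$, which does not change the set of multipliers.

For (i), insert the solution of Proposition 3.2(i) into (3.7) and take $t$-th roots of the positive analytic weights. Part (ii) is Lemma 3.5(i).

For (iii), let $h$ be a multiplier. The lines $\rho\mapsto(\lambda,\lambda\rho\theta)$, with $\lambda>0$ and $\|\theta\|=1$, cover the half-space $x_1>0$. So $h$ is not identically zero on one of them. Restrict (1.2) to that line and use (2.2). Lemma 3.5(ii), with $\mu$ the restriction of $h\|x\|^s$, gives $a\in S$. □

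**Theorem 3.7.** *Fix $m\ge1$ and even integers $s\ge0$, $t\ge2$. Consider tensor polynomials of format $(m,s,n,t)$ with integer coefficients.*

(i) *If $t=2$, $m=1$ or $s=0$, a multiplier exists exactly when $K(x)\in\mathscr P^*$ for all $x$. This is decidable, uniformly in $n$.*

(ii) *In all other cases, and for every sufficiently large fixed $n$, the existence of a multiplier is r.e.-complete. So is the existence of a multiplier $\|x\|^{2N}$ and, if $s\ge4$, of a square multiplier.*

(iii) *For each problem in (ii), no computable function of $K$ bounds the least degree of such a multiplier when one exists. The set of real tensor polynomials admitting one is not semialgebraic.*

*Proof.* (i) The condition is necessary because $\mathscr P^*$ is closed and a multiplier is positive on a dense set. For $t=2$, sufficiency is the theorem of [11]. For $s=0$ take $h=1$, and for $m=1$ take $h=x^{s(t-1)}$. Tarski's procedure decides the condition.

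(ii) The problems are r.e. by Lemma 2.3. Theorem 3.6, applied to an r.e.-complete set $S$, proves the first two claims. If $4\mid s$, then $\|x\|^{2J-s}$ is the square of a polynomial, so the third claim follows too. If $s\equiv2\pmod4$ and $s\ge6$, use $x_1^2K_a$ with $K_a$ of degree $s-2$. For $a\in S$ it has the square multiplier $x_1^{t-2}\|x\|^{2J-s+2}$. For $a\notin S$ it has no multiplier.

(iii) A computable bound would give a decision procedure by Lemma 2.3. If the set were semialgebraic, its preimage under the polynomial family used in (ii) would be a finite union of points and intervals. Then $S$ would be finite or cofinite. □

**Remark 3.8.** If $y$ has an unused coordinate, problem (1.1) with objective $K_a(x)y^t$ has optimal value $0$. Thus it is undecidable whether the optimal value of (1.1) has a certificate (1.2), even when that value is known. For $m=2$, the matrix flattening of $K_a(x)$ is positive semidefinite by Theorem 3.6(i). By [6, Theorem 7.1], each $K_a(x)y^t$ is then a sum of squares of polynomials.

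Our next result shows that the hypothesis of [12, Theorem 3.9] cannot be dropped at even one projective point without losing decidability.

**Theorem 3.9.** *Let $m\ge3$, let $t\ge4$ and $s\ge t+2$ be even, and fix a sufficiently large $n$. The existence of a multiplier is undecidable among integer tensor polynomials of format $(m,s,n,t)$ such that $K(x)\in\operatorname{int}\mathscr P^*$ whenever $(x_1,\dots,x_{m-1})\ne0$.*

*Proof.* Write $x=(x',x_m)$. For an undecidable r.e. set $S$, take $K_a$ of format $(m-1,s-t,n,t)$ from Theorem 3.6, and put

$$K_a^\sharp(x)y^t:=x_m^t\,K_a(x')y^t+\|x'\|^s\|y\|^t.$$

By Theorem 3.6(i), this tensor lies in $\operatorname{int}\mathscr P^*$ for $x'\ne0$.

If $a\in S$, then $\|x'\|^{2J-s+t}$ is a multiplier of the first summand for a large multiple $J$ of $t$. By Hilbert's identity, it is also a multiplier of the second.

Conversely, let $h$ be a multiplier of $K_a^\sharp$. Fix $x_m=\lambda\ne0$ such that $h(\cdot,\lambda)\ne0$, and take the lowest components in $x'$ in (1.2). By Lemma 2.2, the lowest component of $h(\cdot,\lambda)$ is a multiplier of $K_a$. Hence $a\in S$. □

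## 4. Uniform Denominators for Scalar Forms

In this section $t\ge4$ is even. We say that a form $f$ has a *uniform denominator* if $\|x\|^{2N}f$ is a sum of $t$-th powers of forms for some $N\ge0$. By Reznick's theorem, every positive definite form has one. We encode a tensor polynomial in the lowest order part of $f$ along a plane of zeros. The use of lowest order parts to obstruct denominators goes back to Straus; see [3].

### 4.1. Forms in five variables.

We first replace the $n$ variables $y$ by $n$ ternary forms. They come from a variant of the star configurations of [10].

**Lemma 4.1.** *For every $n\ge2$, there are forms $\psi_1,\dots,\psi_n\in\mathbb Z[\zeta_1,\zeta_2,\zeta_3]$ of a common degree $\delta$ with the following properties over every field containing $\mathbb R$.*

(i) *The monomials of degree $t$ in $\psi_1,\dots,\psi_n$ are linearly independent.*

(ii) *Every form of degree $\delta$ that vanishes at the common real zeros of the $\psi_i$ is a linear combination of them.*

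*Proof.* Put $\kappa=(t+1)^n$ and $\delta=(n-1)\kappa$. For linear forms $l_{ij}$ with $i\le n$ and $j\le\kappa$, set

$$\Pi_i=\prod_jl_{ij},\qquad \psi_i=\prod_{i'\ne i}\Pi_{i'}.$$

Property (i) is a Zariski open condition on the $l_{ij}$. It holds when $\Pi_i=\zeta_1^{(t+1)^i}\zeta_2^{\kappa-(t+1)^i}$, because expansions in base $t+1$ are unique. The condition that any three of the $l_{ij}$ be linearly independent is also open and nonempty. Choose integer forms satisfying both conditions, and regard them as lines in the projective plane.

Let $f$ be as in (ii). The line $l_{ij}$ meets the lines $l_{i'j'}$ with $i'\ne i$ in $\delta$ distinct real points. All of $\psi_1,\dots,\psi_n$ vanish at these points, and they are exactly the zeros of $\psi_i$ on $l_{ij}$. Hence $f=\mu_{ij}\psi_i$ on $l_{ij}$ for a scalar $\mu_{ij}$. Since $\psi_i\ne0$ at the intersection of $l_{ij}$ and $l_{ij'}$, the scalar $\mu_{ij}=\mu_i$ is independent of $j$. The form $f-\sum_i\mu_i\psi_i$ now vanishes on all $n\kappa>\delta$ lines, so it is zero. □

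**Theorem 4.2.** *Let $t\ge4$ be even and let $S\subseteq\mathbb N$ be r.e. There is a form $f_a(x_1,\dots,x_5)$ with coefficients in $\mathbb Z[a]$, of degree divisible by $t$, such that the following hold for all $a\in\mathbb N$.*

(i) *$f_a$ is a sum of $t$-th powers of real analytic functions on $\mathbb R^5\setminus\{0\}$.*

(ii) *If $a\in S$, then $\|x\|^{2N}f_a$ is a sum of $t$-th powers of forms for some $N$ divisible by $t$.*

(iii) *If $a\notin S$, every multiplier of $f_a$ vanishes on the plane $x_3=x_4=x_5=0$.*

*Proof.* Use the pencil $T_{a,\gamma}$ with $m=5$. Write $\zeta=(x_3,x_4,x_5)$, take $\psi=(\psi_1,\dots,\psi_n)$ from Lemma 4.1, and put

$$f_a(x):=\|x\|^t\,T_{a,v(x)}(\psi(\zeta)).$$

This is (3.8) with $s=t$ and $y=\psi(\zeta)$, and its degree is $t(\delta+1)$. Part (i) follows from Theorem 3.6(i). Part (ii) follows from Lemma 3.5(i) and Hilbert's identity for $\|x\|^t$.

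For (iii), let $h$ be a multiplier that does not vanish identically on the plane, and write $hf_a=\sum_jg_j^t$. Choose $\lambda>0$ such that $h_0=h(\lambda,\lambda\rho,0,0,0)$ is nonzero in $\mathbb F$. Substitute $(x_1,x_2)=(\lambda,\lambda\rho)$, and regard the identity as one in $\mathbb F[\zeta]$. Lemma 2.2 gives

$$\mu\,T_{a,(c_1,c_2,0,0,0)}(\psi(\zeta))=\sum_j\bar g_j^{\,t},\qquad \mu=h_0\lambda^t(1+\rho^2)^{t/2}>0,$$

where the $\bar g_j\in\mathbb F[\zeta]$ are forms of degree $\delta$.

The left side vanishes at the common real zeros of the $\psi_i$. Since $\mathbb F$ is ordered, so does each $\bar g_j$. By Lemma 4.1(ii), $\bar g_j=\langle\ell_j,\psi\rangle$ with $\ell_j\in\mathbb F^n$. By Lemma 4.1(i),

$$\mu\,T_{a,(c_1,c_2,0,0,0)}(y)=\sum_j\langle\ell_j,y\rangle^t.$$

Lemma 3.5(ii) now gives $a\in S$. □

Following [5], a point is a *bad point of order $t$* of a polynomial $f$ if it is a zero of every polynomial $G$ for which $G^tf$ is a sum of $t$-th powers of polynomials.

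**Corollary 4.3.** *For every even $t\ge4$, there is an integer $d$ such that each of the following is undecidable for inputs with integer coefficients:*

- *whether a form of degree $d$ in five variables has a uniform denominator;*
- *whether a polynomial of degree at most $d$ in four variables is a sum of $t$-th powers of rational functions whose denominators have no real zeros;*
- *whether the origin is a bad point of order $t$ of such a polynomial.*

*Proof.* Take an undecidable r.e. set $S$ in Theorem 4.2. This gives the first claim. Put $\tilde f_a=f_a(1,x_2,\dots,x_5)$. If $a\in S$, part (ii) represents $\tilde f_a$ with a power of $1+x_2^2+\dots+x_5^2$ as denominator. Conversely, suppose that $G^t\tilde f_a$ is a sum of $t$-th powers and $G(0)\ne0$. Homogenizing gives a multiplier of $f_a$ that is nonzero at $(1,0,0,0,0)$. By part (iii), $a\in S$. □

### 4.2. The exact threshold for the degree.

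**Theorem 4.4.** *Let $t\ge4$ and $d\ge0$ be even. Consider forms of degree $d$ with integer coefficients.*

(i) *If $d\le t$, a form has a uniform denominator exactly when it is positive definite or a sum of $t$-th powers of linear forms. This is decidable in any number of variables.*

(ii) *If $d\ge t+2$, having a uniform denominator is r.e.-complete in every sufficiently large fixed number of variables.*

*Proof.* (i) Sufficiency follows from Reznick's theorem. Conversely, let $f\ne0$ satisfy $\|x\|^{2N}f=\sum_jf_j^t$. Then $f\ge0$. Suppose that $f(x^0)=0$ for some $x^0\ne0$. All the $f_j$ vanish at $x^0$, so $f(x^0+x)$ has no terms of degree less than $t$. Hence $d=t$ and $f(x^0+x)=f(x)$. Comparing the terms of degree $t$ gives

$$\|x^0\|^{2N}f(x)=\sum_j\langle\nabla f_j(x^0),x\rangle^t.$$

The resulting criterion is decidable by the theorems of Carathéodory and Tarski.

(ii) By Hilbert's identity, multiplication by $\|x\|^2$ does not affect the property. So it suffices to treat $d=t+2$. Fix an r.e.-complete set $S$. Given $a$, take the system of Proposition 3.2 with $m=2$. Delete redundant equations, keeping $q_1$, so that $q_1,\dots,q_p$ are linearly independent. Adding an unknown that occurs in no equation raises $n$ by one and preserves Proposition 3.2. We may therefore arrange that $n$ is any prescribed large integer, independent of $a$.

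We claim that $\Phi_0$ is positive definite. Suppose that $\Phi_0(y)=0$. Then $\langle\ell_{\xi,\eta}(u),y\rangle=0$ whenever $\chi(\xi)=1$ and $u\in\Gamma$. By interpolation, this holds for all real $u$. Comparing $\eta=1$ with $\eta=-1$ shows that all $y_{z_i}$ are zero. What remains is

$$y_{\alpha_0}+u_1y_{\alpha_1}+u_2y_{\alpha_2}+\sum_j\xi_jy_{\xi_j}+\sum_j\xi_1\cdots\xi_j\,\langle q(1,u),y_{w_j}\rangle=0.$$

By Proposition 3.2(i), every point of the unit circle occurs as $(u_1,u_2)$ for a real solution. Hence $y_{\alpha_1}=y_{\alpha_2}=0$ and $y_{\alpha_0}+\sum_j\xi_jy_{\xi_j}=0$. Since $t\ge4$, the functions $1,\xi_1,\dots,\xi_{t-1}$ are distinct characters of the group $\{\chi=1\}$. So $y_{\alpha_0}$ and all $y_{\xi_j}$ vanish. The characters $\xi_1\cdots\xi_j$, $1\le j\le t-1$, are also distinct. Thus $\langle q(1,u),y_{w_j}\rangle$ vanishes identically for each $j$, and $y_{w_j}=0$. This proves the claim.

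We can now compute an admissible $C$ in (3.6) so large that the six forms

$$R_{i,\pm}:=(C-1)\Phi_0\mp6\Delta_i,\qquad i=0,1,2,$$

are positive definite. In the variables $X=(x,y)\in\mathbb R^{2+n}$, define

$$f_a(X):=\|x\|^2\,T_{a,v(x)}(y)+C\|y\|^2\,\Phi_0(y).$$

This is an integer form of degree $t+2$, and it is computable from $a$.

Suppose that $\|X\|^{2N}f_a$ is a sum of $t$-th powers. Taking the lowest components in $y$ shows that $\|x\|^{2N+2}T_{a,v(x)}$ is s.o.p. Substituting $x=(1,\rho)$ and applying Lemma 3.5(ii), we get $a\in S$.

Conversely, let $a\in S$. We work in $\mathscr A_{2+n}$ and write $\Sigma=\Sigma_{2+n}$. For a form $R(y)$ of degree $t$, put $\hat R=R(y)/\|X\|^t$. Define the elements

$$\beta_0=\frac{\|x\|^2}{\|X\|^2},\qquad \beta_1=\frac{x_1^2-x_2^2}{\|X\|^2},\qquad \beta_2=\frac{2x_1x_2}{\|X\|^2},\qquad \varepsilon=\frac{\|y\|^2}{\|X\|^2}=1-\beta_0,$$

and

$$H=(C-1)\beta_0\hat\Phi_0-\sum_{i=0}^2\beta_i\hat\Delta_i,\qquad \Lambda=C-(C-1)\beta_0\ge1.$$

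Then $f_a/\|X\|^{t+2}=H+\Lambda\hat\Phi_0$. Let $J$ be a large multiple of $t$. Lemma 3.5(i), Reznick's theorem for the forms $R_{i,\pm}$, and Lemma 2.4(i) give

$$\beta_0^{J-1}H\in\Sigma,\qquad \varepsilon^J\hat R_{i,\pm}\in\Sigma,\qquad \hat\Phi_0\in\Sigma.\tag{4.1}$$

A direct expansion shows that

$$H+\tfrac12\hat\Phi_0=\frac16\sum_{i=0}^2\sum_\pm\Big(\beta_0+\frac1{2(C-1)}\pm\frac{\beta_i}2\Big)\hat R_{i,\pm}.$$

The coefficients are positive because $|\beta_i|\le\beta_0$. Hence $\varepsilon^J(H+\frac12\hat\Phi_0)\in\Sigma$.

Finally, split the binomial expansion of $(\beta_0+\varepsilon)^{2J-2}$ as

$$1=\beta_0^{J-1}\varphi_1+\varepsilon^J\varphi_2.$$

Here $\varphi_1$ and $\varphi_2$ are forms in $(\beta_0,\varepsilon)$ with all coefficients positive. So they are positive everywhere, and $\varepsilon^J\varphi_2\le1$. We obtain

$$\frac{f_a}{\|X\|^{t+2}}=\varphi_1\,\beta_0^{J-1}H+\varphi_2\,\varepsilon^J\big(H+\tfrac12\hat\Phi_0\big)+\big(\Lambda-\tfrac12\varepsilon^J\varphi_2\big)\hat\Phi_0.$$

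Each summand is a positive element times an element of $\Sigma$. By Lemma 2.4(i), the sum lies in $\Sigma$, so $f_a$ has a uniform denominator. Together with Lemma 2.3, this proves (ii). □

## 5. Conclusions

For every even order $t\ge4$, no algorithm decides whether a tensor polynomial becomes a sum of powers after multiplication by a nonzero nonnegative polynomial. This is already so when the entries are binary quadratic forms and the dimension is fixed and large. The instances in Theorem 3.6 all have real analytic decompositions, so the obstruction lies in making a decomposition rational. The same phenomenon occurs for Reznick's uniform denominators, for example for sextic forms and sums of fourth powers.

Our dimensions and degrees come from a universal Diophantine equation, and we have not tried to make them small. We do not determine the least tensor dimension $n$ for which the multiplier problem is undecidable. Our results also do not cover uniform denominators for forms in three or four variables, or uniform denominators for sums of squares.
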